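# Computational Complexity of the Gaussian Mixture Model of Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the cost of evaluating the infinite population model of an evolutionary algorithm with proportional selection and centered Gaussian mutation. The initial density is Gaussian, and the objective function is a sum of $n$ Gaussian peaks in $\mathbb R^d$, none wider than $\tau$ mutation steps. The exact solution, due to Song and Li, has $n^k$ components at generation $k$. We prove that the limiting mean fitness can be computed to relative error $\epsilon$ in $n^{O(1+\tau)}\epsilon^{-5}d^3$ operations. If the peaks share one covariance matrix and the initial density is broad and covers them, then every generation is within $\epsilon$ in $L^1$ of a mixture with $n^{O(1+\tau)}\epsilon^{-4}$ components. This number depends neither on the dimension nor on the generation. A randomized algorithm attains the same expected accuracy up to generation $k$ with $k^2$ times as many components.

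For fixed $\tau$, we also treat arbitrary covariances and any initial density at least one mutation step wide, in time quasi-polynomial in $n$, $d$, $k$, $1/\epsilon$ and the distance to the peaks. Under the Strong Exponential Time Hypothesis, and for a dense set of $\tau$, the exponent of this algorithm is optimal. Under the same assumptions, neither the common covariance nor the broad start can be dropped from polynomial-time prediction of the mean fitness of a given generation.

**Categories and Subject Descriptors**

F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems; G.1.6 [**Numerical Analysis**]: Optimization

**General Terms**

Algorithms; Theory

**Keywords**

Evolutionary Algorithm; Infinite Population Model; Mixture Reduction; Hypercontractivity

## 1. INTRODUCTION

An infinite population model replaces the random course of an evolutionary algorithm by a transition equation for the population density [18, 21]. Its purpose is prediction: given an objective function, it should say where the population will be and how fit it will become. This is possible only if the equation can be solved at a reasonable cost. In a continuous search space, a grid has exponentially many points in the dimension. A simulation with a finite population may likewise need exponentially many individuals before it resembles the model.

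Song and Li [19] found a way around both difficulties. When the objective function and the initial density are Gaussian mixtures, every generation is a Gaussian mixture with explicit parameters. The cost then reappears in time, since $n$ peaks produce $n^k$ components after $k$ generations. Their error analysis allows unlimited memory, and their implementation discards the lightest components. They left open the analysis of truncation and the choice of better reduction methods. Behind these questions is a basic one: can the model be evaluated in polynomial time?

In this paper we answer this question for landscapes whose peaks are at most $\tau$ mutation steps wide, with $\tau$ fixed. The answer depends on what is to be predicted. The limiting mean fitness always has a deterministic, fully polynomial approximation scheme (Theorem 4). The population densities can be computed in randomized polynomial time, in the $L^1$ norm used in [19], when the peaks share one covariance matrix and the initial density is broad and covers them (Theorem 5). The experiment in [19] is of this kind. In both theorems the number of components is independent of the dimension and of the heights of the peaks, and the peaks may overlap in any way.

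For general covariances and any Gaussian start at least one mutation step wide, we give a quasi-polynomial algorithm (Theorem 6). Under the Strong Exponential Time Hypothesis, and for a dense set of $\tau$, its exponent cannot be reduced by any constant factor. Under the same assumptions, dropping either of the two conditions of Theorem 5 makes polynomial-time prediction of the mean fitness impossible (Theorems 7 and 8). The limiting mean fitness is therefore easier to predict than that of a given generation. Finally, without a bound on the width, even the limit is NP-hard to approximate (Theorem 9).

The polynomial bounds come from one inequality (Theorem 3). The symmetrized $k$-step transition operator is a sum of $n^k$ Gaussian operators. We show that the sum of their norms exceeds the norm of their sum by a factor of at most $n^{2(1+\tau)}$, for all $k$ and $d$.

Section 2 reviews related work, and Section 3 describes the model and three reduction rules. Section 4 bounds their errors, Section 5 proves the lower bounds, and Section 6 concludes.

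## 2. RELATED WORK

The transition equation studied here is that of Qi and Palmieri [18]. It is also a Feynman–Kac flow, for which finite population approximations have a large theory [9]. Time-uniform error bounds on non-compact spaces have recently been obtained under Lyapunov conditions [6, 22]. Such bounds do not remove the dependence on the dimension, because particle weights collapse in high dimensions [2]. Neto et al. [17] describe the long-run behavior of a continuous-time limit of the same algorithm through a principal eigenfunction. Our concern is the cost of computing such quantities.

Exponentially growing Gaussian mixtures also occur in the filtering of switching linear systems, and two of our reduction rules come from that field. Merging components with the same recent history is the generalized pseudo-Bayes method (see [20]). Sampling components is the mixture Kalman filter [7]. Its stability was studied in [8], and the forgetting property of Kalman recursions in [3]. Theorem 6 is a quantitative form of this known forgetting, included because its exponent turns out to be optimal.

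Lerner and Parr [14] proved that approximate inference in conditional linear Gaussian networks is NP-hard. In our setting the landscape never changes and the widths are bounded, which places the problem between polynomial and quasi-polynomial time. Our main reduction scans a formula while carrying an assignment along, as in the pathwidth lower bounds of [15].

The analytic tool is Nelson's hypercontractive inequality [16]. The idea of combining hypercontractivity with positivity to bound the overlap of a ground state goes back at least to Gross [11]. The sparsification in Lemma 1 is due to Maurey, Jones and Barron [1]. A similar step is used to simulate quantum circuits [4], where the sum of the coefficients generally grows exponentially with the number of gates. Short superpositions of Gaussian states also approximate ground states of fermionic impurity models [5]. To our knowledge, the uniform bound of Theorem 3, the two polynomial algorithms that follow from it, and the lower bounds of Section 5 are new.

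## 3. THE REDUCED GAUSSIAN MIXTURE MODELS

### 3.1 Notations and Preliminaries

We write $f_N(m,V)$ for the normal density with mean $m$ and covariance $V$. For vectors, $|x|$ is the Euclidean norm and $|x|_A^2=x^TAx$. The $L^p$ norm is $\|\cdot\|_p$, the $L^2$ inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the operator norm on $\mathbb R^d$ or $L^2$.

Mutation adds a centered nondegenerate Gaussian vector. After a linear change of coordinates, its covariance is $I$. The objective function has $n\ge2$ peaks:

$$g=\sum_{j=1}^n g_j,\qquad g_j(x)=c_j\exp\Big(-\tfrac12|x-\mu_j|^2_{\Sigma_j^{-1}}\Big),\qquad c_j>0. \tag{1}$$

Throughout, $\tau$ is a bound on their widths:

$$0\prec\Sigma_j\preceq\tau^2I\quad\text{for all }j. \tag{2}$$

Let $K$ be convolution with $f_N(0,I)$. Put $Q_jf=K(g_jf)$ and $Q=\sum_jQ_j$. For the initial density $f_0=f_N(m_0,V_0)$, the population density and the mean fitness of generation $k$ are

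$$f_k=\frac{Q^kf_0}{Z_k},\qquad \bar g_k=\int gf_k=\frac{Z_{k+1}}{Z_k},\qquad\text{where } Z_k=\int Q^kf_0. \tag{3}$$

Define $\gamma\in(0,1)$, $\theta$ and $B$ by

$$\gamma+\gamma^{-1}=2+\tau^{-2},\qquad \theta=\frac{1-\gamma^2}{1+\gamma^2},\qquad B=n^{1/\theta}. \tag{4}$$

Since $1/\theta=(1+2\tau^2)/\sqrt{1+4\tau^2}\le1+\tau$, we have $B\le n^{1+\tau}$.

A *word* $w=w_0\cdots w_{k-1}$ of length $|w|=k$ is a sequence of peak indices. We put $Q_w=Q_{w_{k-1}}\cdots Q_{w_0}$, so that $Q^k=\sum_{|w|=k}Q_w$. In this notation the exact model is as follows.

**Theorem 1** (Song & Li [19]). *For every word, $Q_wf_0=a(w)f_N(m_w,V_w)$. The empty word has weight $1$ and parameters $m_0,V_0$. With $G=\Sigma_j(\Sigma_j+V_w)^{-1}$,*

$$m_{wj}=\mu_j+G(m_w-\mu_j),\qquad V_{wj}=I+(V_w^{-1}+\Sigma_j^{-1})^{-1}=I+GV_w, \tag{5}$$

*and $a(wj)=a(w)\ell_j(w)$, where*

$$\ell_j(w)=c_j\det(I+V_w\Sigma_j^{-1})^{-1/2}\exp\Big(-\tfrac12|m_w-\mu_j|^2_{(V_w+\Sigma_j)^{-1}}\Big). \tag{6}$$

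We also need a symmetric form of the transition. Let $H$ be convolution with $f_N(0,I/2)$, so that $K=H^2$. Put $T_jh=H(g_jHh)$ and $T=\sum_jT_j$, and define $T_w$ in the same way as $Q_w$. Then $Q_wH=HT_w$.

Each $T_j$ is a compact positive semidefinite operator on $L^2$ with a strictly positive kernel. By Jentzsch's theorem, $\lambda=\|T\|$ is a simple eigenvalue of $T$ with a positive unit eigenfunction $\psi$. Since $Z_{k+1}=\langle Hg,T^{k-1}H(gf_0)\rangle$, it follows that

$$\lim_{k\to\infty}\bar g_k=\lambda .$$

Let $\phi_j$ be the multiple of $f_N\big(\mu_j,(\Sigma_j+\frac14I)^{1/2}\big)$ with $\|\phi_j\|_2=1$, and let $\bar\phi=\frac1n\sum_j\phi_j$.

Our upper bounds count operations on real numbers. We charge $O(d^3)$ for a matrix product, inverse, determinant or square root.

### 3.2 Reduction of Mixtures

By a *mixture* we mean a finite list of positive multiples $h_i$ of Gaussian densities, and also its sum $v=\sum_ih_i$. We write $S(v)=\sum_i\|h_i\|_2$. The mixture $Tv$ is the list of all $T_jh_i$, and similarly for $Qv$.

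#### 3.2.1 Greedy Reduction

**Lemma 1** (see [1]). *From a mixture $v$ with at most $nM$ components, one can compute in $O(n^2M^2d^3)$ operations a mixture $v'$ with $M$ components such that*

$$S(v')=S(v),\qquad \|v'-v\|_2\le S(v)/\sqrt M. \tag{7}$$

*Proof.* Write $v=S(v)\bar e$, where $\bar e=\sum_ip_ie_i$ is a convex combination of the unit vectors $e_i=h_i/\|h_i\|_2$. For any $r\in L^2$,

$$\sum_ip_i\|r+e_i-\bar e\|_2^2\le\|r\|_2^2+1.$$

Choose $i_1,\dots,i_M$ in turn, each minimizing the norm of the partial sum of the vectors $e_{i_s}-\bar e$. The final sum has squared norm at most $M$, so we can take $v'=S(v)M^{-1}\sum_se_{i_s}$. The choices need only the Gram matrix of the $e_i$, whose entries are Gaussian integrals. □

**Algorithm 1: Limiting Mean Fitness**

1. Set $v_0=\bar\phi$.
2. For $t=0,\dots,k-1$, obtain $v_{t+1}$ by applying Lemma 1 to $Tv_t$.
3. Return $\hat\lambda=\|v_k\|_2^{1/k}$.

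#### 3.2.2 Reduction by Sampling

The second rule differs from the implementation in [19] only in that the surviving components are drawn at random.

**Algorithm 2: Population Densities**

1. Set $\hat F_0=f_0$ and $\hat Z_0=1$.
2. For $t=1,\dots,k$:
   - Form $Q\hat F_{t-1}$ by Theorem 1, and let $\hat Z_t$ be its integral.
   - Draw $M$ of its components independently, with probabilities proportional to their integrals.
   - Rescale each to have integral $\hat Z_t/M$, and call their sum $\hat F_t$.
3. Return the densities $\hat f_t=\hat F_t/\hat Z_t$.

#### 3.2.3 Reduction by Merging

Fix a memory length $L$. Let $w^-$ consist of the last $L$ letters of $w$, with $w^-=w$ if $|w|\le L$. Give the empty word weight $1$, and define

$$\hat a(wj)=\hat a(w)\ell_j(w^-),\qquad \hat f_k\propto\sum_{|w|=k}\hat a(w)f_N(m_{w^-},V_{w^-}). \tag{8}$$

Only the total weight of each suffix has to be stored. Thus $\hat f_k$ has at most $n^L$ components and is computed in $O(n^{L+1}(k+d^3))$ operations.

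## 4. APPROXIMATION ERROR ANALYSIS

### 4.1 Total Size of the Components

Lemma 1 is useful only while $S(v)$ is not much larger than $\|v\|_2$. In this section we show that the transition itself maintains this property.

**Theorem 2** (Nelson [16]). *Let $\pi$ be a centered Gaussian measure on $\mathbb R^d$ with independent coordinates, and let $0\le r_i\le\gamma<1$. Define*

$$\mathcal Mf(x)=\int f\Big(\big(r_ix_i+\sqrt{1-r_i^2}\,y_i\big)_{i\le d}\Big)\,\pi(dy).$$

*Then $\|\mathcal Mf\|_{L^2(\pi)}\le\|f\|_{L^{1+\gamma^2}(\pi)}$.*

**Lemma 2.** *For every nonnegative $h\in L^2$ and every $j$,*

$$\|T_jh\|_2\le\lambda\,\langle\phi_j,h\rangle^{\theta}\,\|h\|_2^{1-\theta}. \tag{9}$$

*Proof.* After a translation and a rotation, $T_j$ is a multiple of a tensor product of one-dimensional operators. Their kernels are

$$\exp\Big(-x^2-y^2+\frac{2(x+y)^2}{4+a}\Big),$$

where $a\ge\tau^{-2}$ is an eigenvalue of $\Sigma_j^{-1}$. Define $r\in(0,\gamma]$ by $r+r^{-1}=2+a$, and put

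$$U=(a^{-1}+\tfrac14)^{1/2}=\frac{1+r}{2(1-r)}.$$

Comparing exponents shows that the kernel is a constant multiple of

$$e^{-x^2/2U}\,f_N\big(rx,(1-r^2)U/2\big)(y)\,e^{y^2/2U}.$$

Hence $T_jh=\lambda_j\phi_j\,\mathcal M(h/\phi_j)$, with $\mathcal M$ as in Theorem 2 for $\pi=\phi_j^2\,dx$. The constant satisfies $\lambda_j=\langle\phi_j,T_j\phi_j\rangle\le\lambda$.

Put $f=h/\phi_j$. Theorem 2 and Hölder's inequality give

$$\|T_jh\|_2\le\lambda\|f\|_{L^{1+\gamma^2}(\pi)}\le\lambda\|f\|_{L^1(\pi)}^\theta\|f\|_{L^2(\pi)}^{1-\theta}.$$

Since $h\ge0$, the last two norms are $\langle\phi_j,h\rangle$ and $\|h\|_2$. □

Let $v=\sum_ih_i$ be a mixture. Sum (9) over $i$ by Hölder's inequality, and then over $j$. This gives

$$S(Tv)\le\lambda\sum_j\langle\phi_j,v\rangle^\theta S(v)^{1-\theta}\le n\lambda\,\|v\|_2^\theta\,S(v)^{1-\theta}. \tag{10}$$

The factor $n$ is paid in every generation, but the exponent $1-\theta<1$ keeps these factors from accumulating.

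**Theorem 3.** *Let $g$ satisfy (1) and (2). For every $k\ge0$,*

$$\|T^k\bar\phi\|_2\ge B^{-1}\lambda^k,\qquad \lambda^k\le\sum_{|w|=k}\|T_w\|\le B^2\lambda^k. \tag{11}$$

*Proof.* Scale $g$ so that $\lambda=1$. By (9) and concavity,

$$1=\|T\psi\|_2\le\sum_j\langle\phi_j,\psi\rangle^\theta\le n\langle\bar\phi,\psi\rangle^\theta.$$

Hence $\|T^k\bar\phi\|_2\ge\langle\bar\phi,\psi\rangle\ge1/B$.

Fix $j$ and put $s_k=\sum_{|w|=k}\|T_w\phi_j\|_2$. Applying (10) to $T^k\phi_j$ gives $s_{k+1}\le ns_k^{1-\theta}$. Since $s_0=1$ and $nB^{1-\theta}=B$, we have $s_k\le B$ for all $k$.

The norm of a positivity preserving operator is a supremum over nonnegative functions. Applying (9) to $T_wh$ with $h\ge0$ therefore gives

$$\|T_jT_w\|\le\|T_w^*\phi_j\|_2^\theta\,\|T_w\|^{1-\theta}.$$

The adjoint $T_w^*$ is the operator of the reversed word, so $\sum_{|w|=k}\|T_w^*\phi_j\|_2\le B$. Put $\sigma_k=\sum_{|w|=k}\|T_w\|$. Hölder's inequality yields

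$$\sigma_{k+1}\le nB^\theta\sigma_k^{1-\theta}=n^2\sigma_k^{1-\theta}.$$

As $\sigma_0=1$, induction gives $\sigma_k\le B^2$. The bound $\sigma_k\ge\|T^k\|=1$ is the triangle inequality. □

### 4.2 Error of the Limiting Mean Fitness

**Theorem 4.** *Let $g$ satisfy (1) and (2), and let $0<\epsilon<1$. Run Algorithm 1 with $k=\lceil\epsilon^{-1}\log(2B)\rceil$ and $M=\lceil16k^2B^4\rceil$. Then*

$$e^{-\epsilon}\le\hat\lambda/\lambda\le e^{\epsilon}.$$

*The algorithm is deterministic. It keeps $n^{O(1+\tau)}\epsilon^{-2}$ components and uses $n^{O(1+\tau)}\epsilon^{-5}d^3$ operations, with absolute implied constants.*

*Proof.* Scaling $g$ scales $\hat\lambda$ and $\lambda$ equally, so assume $\lambda=1$. We show by induction on $t\le k$ that

$$S(v_t)\le2B,\qquad \|v_t-T^t\bar\phi\|_2\le\frac{2Bt}{\sqrt M}\le\frac1{2B}.$$

Both bounds hold at $t=0$. If they hold at $t$, then $\|v_t\|_2\le2$, and (10) gives

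$$S(Tv_t)\le n2^\theta(2B)^{1-\theta}=2B.$$

The bounds at $t+1$ follow from (7) and $\|T\|=1$.

By (11), we now have $1/(2B)\le\|v_k\|_2\le2$. Taking the $k$th root proves the error bound. The cost is $O(kn^2M^2d^3)$, and $B\le n^{1+\tau}$. □

Theorem 4 requires no spectral gap for $T$, no separation of the peaks, and no relation between their covariance matrices.

### 4.3 Error of the Population Densities

In high dimensions a small relative $L^2$ error does not imply a small $L^1$ error, so the densities need a further argument. We say that $f_0$ *covers the peaks with radius $R$* if

$$V_0\succeq2(1+\tau)I\qquad\text{and}\qquad|\mu_j-m_0|_{V_0^{-1}}\le R\quad\text{for all }j. \tag{12}$$

Every sufficiently broad Gaussian does so with $R=1$. The experiment in [19] has a common covariance matrix and satisfies (12) with $\tau=\sqrt3$ and $R=1$.

**Theorem 5.** *Let $g$ satisfy (1) and (2) with $\Sigma_1=\dots=\Sigma_n=\Sigma$, and let $f_0$ satisfy (12). For $0<\epsilon<1$ put*

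$$M_0=\Big\lceil\big(6e^{R^2}n^{6(1+\tau)}/\epsilon\big)^4\Big\rceil.$$

*(i) For every $k$, some mixture density with $M_0$ components is within $\epsilon$ of $f_k$ in $L^1$.*

*(ii) Algorithm 2 with $M\ge k^2M_0$ uses $O(knMd^3)$ operations. For every $l\le k$, its output satisfies*

$$\mathbb E\|\hat f_l-f_l\|_1\le\epsilon,\qquad \mathbb E\,|\hat Z_l/Z_l-1|\le\epsilon .$$

*Proof.* It suffices to treat $l=k\ge1$.

*Step 1: bounds on the weights.* The covariance in (5) now depends only on the length $t$ of the word, and we call it $V_t$. The covariance recursion is monotone and has the fixed point

$$V_*=\tfrac12I+(\Sigma+\tfrac14I)^{1/2},\qquad \Sigma/\tau\preceq V_*\preceq(1+\tau)I.$$

Thus $V_0\succeq2V_*$, and $V_t\succeq V_*$ for all $t$.

For $|w|=t$, let $c_w=\prod_ic_{w_i}$ and

$$\mathcal E_{m,V}(w)=\frac12\min_{x_0,\dots,x_t}\Big[|x_0-m|^2_{V^{-1}}+\sum_{i<t}\big(|x_i-\mu_{w_i}|^2_{\Sigma^{-1}}+|x_{i+1}-x_i|^2\big)\Big].$$

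Let $\mathcal E^\circ(w)$ be the same minimum without the first term, so that $\mathcal E^\circ(w)=\min_m\mathcal E_{m,V}(w)$. Define

$$b(w)=c_we^{-\mathcal E_{m_0,V_0}(w)},\qquad b^\circ(w)=c_we^{-\mathcal E^\circ(w)}.$$

Gaussian integration shows that $b(w)$ is $a(w)$ with the determinants in (6) left out. These determinants depend only on $t$. We may therefore use the weights $b$ both in the exact model and in Algorithm 2, without changing the normalized densities or the ratio $\hat Z_k/Z_k$.

Put $\lambda_0=\det(I+V_*\Sigma^{-1})^{-1/2}$, and scale $g$ so that $\lambda=\lambda_0$. Let $\varphi_m$ be the translate of $\phi_1$ centered at $m$. Then $H\varphi_m$ is a fixed multiple of $f_N(m,V_*)$. From $Q_wH=HT_w$ and Theorem 1, the function $T_w\varphi_m$ is a multiple of another such translate, and

$$\|T_w\varphi_m\|_2=\lambda^t\,c_w\,e^{-\mathcal E_{m,V_*}(w)}.$$

Maximizing over $m$ gives $b^\circ(w)\le\lambda^{-t}\|T_w\|$. In particular, $c_j\le1$.

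By (12),

$$\tfrac12|x-m_0|^2_{V_0^{-1}}\le\tfrac12|x-\mu_j|^2_{V_*^{-1}}+R^2.$$

Hence $b(w)\ge e^{-R^2}\lambda^{-t}\|T_w\phi_j\|_2$ for every $j$. We sum over $w$, average over $j$, and apply Theorem 3. For all $t$, this gives

$$e^{-R^2}B^{-1}\le\sum_{|w|=t}b(w)\le\sum_{|w|=t}b^\circ(w)\le B^2. \tag{13}$$

Splitting the minimization at time $|u|$ also gives

$$b(uw)\le b(u)\,b^\circ(w). \tag{14}$$

*Step 2: most of the weight lies near few reference components.* Let $G_t=\Sigma(\Sigma+V_t)^{-1}$. From $V_{t+1}\succeq\Sigma/\tau$ and $V_{t+1}\succeq G_tV_t$ we obtain, respectively,

$$G_t^TV_{t+1}^{-1}G_t\preceq\tau(\Sigma+V_t)^{-1},\qquad G_t^TV_{t+1}^{-1}G_t\preceq V_t^{-1}. \tag{15}$$

Put $s=\lceil\tau\rceil$ and $r=\frac14\log M_0$, and suppose first that $k\ge s$. Along a word $w$ of length $k$, let $m_t$ be the mean after $t$ letters, and let

$$e_t=\tfrac12|m_t-\mu_{w_t}|^2_{(\Sigma+V_t)^{-1}}.$$

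Thus $b(w)=c_w\exp(-\sum_te_t)$. Call $w$ *good* if $e_t\le r/s$ for some $t\in[k-s,k-1]$. By (13) and $c_j\le1$, the remaining words have total weight at most $B^2n^se^{-r}$.

For a good word and such a time $t$, the first inequality in (15) gives

$$|m_{t+1}-\mu_{w_t}|^2_{V_{t+1}^{-1}}\le2\tau e_t\le2r.$$

Restart the recursion (5) at generation $t+1$ from the mean $\mu_{w_t}$, and apply the remaining letters. The result is a reference mean $m'$ that depends only on $w_t\cdots w_{k-1}$. By the second inequality in (15), $|m_w-m'|^2_{V_k^{-1}}\le2r$. The number $J$ of reference means is at most $n+\dots+n^s\le n^{2s}$.

If $k<s$, call every word good and use its own mean as its reference. The same bounds hold.

Let $\rho$ be the average of the $J$ densities $f_N(m',V_k)$, and put $\|h\|_\rho^2=\int h^2/\rho$. This is a Hilbert norm, and it dominates $\|h\|_1$. Since

$$\int\frac{f_N(m,V)^2}{f_N(m',V)}=\exp|m-m'|^2_{V^{-1}},$$

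every good word satisfies $\|f_N(m_w,V_k)\|_\rho\le n^se^r$.

*Step 3: the sampling error.* Algorithm 2 produces random weights $\hat b_t(u)$ on words of length $t$. By induction, $\mathbb E\hat b_t(u)=b(u)$. Define

$$\xi(u)=\sum_{w:\ uw\text{ good}}\frac{b(uw)}{b(u)}f_N(m_{uw},V_k),\qquad X_t=\sum_{|u|=t}\hat b_t(u)\xi(u).$$

Then $X_0$ is the good part of the exact mixture $F_k=\sum_{|w|=k}b(w)f_N(m_w,V_k)$, and $X_k$ is the good part of $\hat F_k$. By (13) and (14), $\|\xi(u)\|_\rho\le B^2n^se^r$.

Condition on the first $t-1$ generations. Then $X_t$ has mean $X_{t-1}$, and it equals $\hat Z_t$ times an average of $M$ independent values of $\xi$. Also $\mathbb E\hat Z_t\le B^2$ by (13). Therefore

$$\mathbb E\|X_t-X_{t-1}\|_\rho\le B^4n^se^r/\sqrt M.$$

Sum over $t$, and add the expected weight of the words that are not good in each of the two mixtures:

$$\mathbb E\|\hat F_k-F_k\|_1\le2B^2n^se^{-r}+\frac{kB^4n^se^r}{\sqrt M}\le3B^4n^sM_0^{-1/4}.$$

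By (13) and $B^5n^s\le n^{6(1+\tau)}$, this is at most $\frac\epsilon2\int F_k$. The bound for $\hat Z_k$ follows. Normalizing at most doubles the relative $L^1$ error, which proves (ii).

For (i), draw $M_0$ components directly from $F_k$. The same estimate applies with one sampling step in place of $k$, so some outcome has error at most $\epsilon$. □

Since $\int g\hat f_l=\hat Z_{l+1}/\hat Z_l$, Theorem 5 also predicts the mean fitness. For each $l<k$ and small $\epsilon$, Markov's inequality gives relative error $O(\epsilon)$ with probability at least $0.9$.

A population of points cannot match this independence of the dimension. Take $g=e^{-|x|^2/2}$ and $f_0=f_N(0,4I)$, so that $f_1=f_N(0,1.8I)$. In a population of size $N$, an individual of generation 1 has density at most $Nf_N(0,5I)$. Using $\min(a,b)\le\sqrt{ab}$, the $L^1$ distance of this density from $f_1$ is at least $2-2\sqrt N(15/17)^{d/2}$. This is the collapse described in [2].

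### 4.4 Error in the General Case

Let $D\ge1$ bound $|m_0|$ and all $|\mu_j|$. In this section, $C$ denotes constants that depend only on $\tau$.

**Theorem 6.** *Let $g$ satisfy (1) and (2), and let $V_0\succeq I$, $k\ge1$ and $0<\epsilon<1$. For a suitable $C$, take*

$$L=\left\lceil\frac{\log\big(Ck(d+D^2)/\epsilon\big)}{\log(1/\gamma)}\right\rceil.$$

*Then the mixture (8), computed in $O(n^{L+1}(k+d^3))$ operations, satisfies $\|\hat f_k-f_k\|_1\le\epsilon$. Moreover, $\int g\hat f_k$ is within a factor $e^{\epsilon}$ of $\bar g_k$.*

*Proof.* All covariances in (5) are at least $I$. We first show that any $t\ge1$ consecutive matrices $G$ along a word satisfy

$$\|G_{t-1}\cdots G_0\|\le C\gamma^t. \tag{16}$$

Let $V\succeq I$ be the covariance at the start of the segment, and let $A_i\succeq\tau^{-2}I$ be the inverse covariances of its peaks. Given $z$, let $y_0,\dots,y_t$ minimize

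$$|y_0-z|^2_{V^{-1}}+\sum_{i<t}\big(|y_i|^2_{A_i}+|y_{i+1}-y_i|^2\big).$$

The mode of a Gaussian is its mean, so $y_t=G_{t-1}\cdots G_0z$. Comparison with $y=0$ gives $|y_0|\le\tau|z|$.

The stationarity conditions give $y_t=y_{t-1}$ and $y_{i-1}+y_{i+1}=(2I+A_i)y_i$ for $0<i<t$. By (4),

$$|y_{i-1}|-\gamma|y_i|\ge\gamma^{-1}\big(|y_i|-\gamma|y_{i+1}|\big).$$

Hence $|y_0|\ge\gamma^{1-t}(1-\gamma)|y_t|$, which proves (16). Unrolling (5) now gives $|m_w|\le CD$ for all $w$.

Next, compare two runs of (5) on the same $L$ letters, started from the parameters of two arbitrary words. Mark the second run with a prime. After one step, both covariances lie between $I$ and $(1+\tau^2)I$. The identity

$$V_{i+1}-V'_{i+1}=G_i(V_i-V_i')G_i'^T$$

and (16) give $\|V_i-V'_i\|\le C\gamma^{2i}$ for $i\ge1$. Consequently $\|G_i-G'_i\|\le\tau^2\|V_i-V_i'\|\le C\gamma^{2i}$. If the letter at step $i$ is $j$, then

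$$m_{i+1}-m'_{i+1}=G_i(m_i-m'_i)+(G_i-G'_i)(m'_i-\mu_j).$$

Unrolling this from $i=1$ and using (16) gives $|m_L-m'_L|\le CD\gamma^L$.

Put $\delta=C(d+D^2)\gamma^L$. Since $V_w+\Sigma_j\succeq I$, formula (6) now gives

$$|\log\ell_j(w)-\log\ell_j(w^-)|\le\delta.$$

For $V,V'\succeq I$, integrating the square root of the Fisher information along the segment between the parameters gives

$$\|f_N(m,V)-f_N(m',V')\|_1\le|m-m'|+\sqrt d\,\|V-V'\|.$$

So the components of $w$ and $w^-$ differ by at most $\delta$ in $L^1$.

We have shown that $|\log(\hat a(w)/a(w))|\le|w|\delta$. It follows that $\|\hat f_k-f_k\|_1\le e^{2k\delta}-1+\delta$. The number $\int g\hat f_k$ is the ratio of the total weights $\hat a$ at lengths $k+1$ and $k$, so it is within a factor $e^{(2k+1)\delta}$ of $\bar g_k$. The choice of $L$ completes the proof. □

For rational input, all three algorithms can be run with polynomially many bits. Once the $\phi_j$ are rounded, all means and covariances are obtained by solving rational linear systems of polynomial size. The weights are built from positive numbers without subtraction, so floating point arithmetic suffices. The greedy choices in Lemma 1 need only inverse polynomial accuracy.

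## 5. LOWER BOUNDS

In this section the input consists of rational $\mu_j$, $\Sigma_j$, $\log c_j$, $m_0$ and $V_0$. We write $\mathcal N$ for the sum of its length, $k$ and $D$.

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\nu$ clauses cannot be solved in time $2^{o(\nu)}$ [13]. The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $q$ such that $q$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$ [12]. For randomized algorithms, we use the randomized versions of these hypotheses.

### 5.1 A Narrow Initial Population

When $d$, $k$ and $1/\epsilon$ are $D^{o(1)}$, the exponent of $n$ in Theorem 6 is $(1+o(1))L^*$, where

$$L^*=\frac{2\log D}{\log(1/\gamma)}.$$

We show that this exponent is optimal. We take $\gamma$ rational, which holds for a dense set of $\tau$. One example is $\tau^2=2$, where $\gamma=1/2$. Put $\omega=1/(1-\gamma)$.

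**Theorem 7.** *Assume SETH. Fix $\delta\in(0,1)$ and $\tau$ with $\gamma$ rational. No algorithm running in time $n^{(1-\delta)L^*}\mathcal N^{O(1)}$ can do either of the following:*

*(a) compute $\bar g_k$ within a factor of $2$;*

*(b) compute the mass of $f_k$ in a coordinate half-space within $1/3$.*

*This holds even if all $\Sigma_j=\tau^2I$, $f_0=f_N(0,\omega I)$, and $d,k\le D^{o(1)}$.*

*Proof.* Implied constants may depend on $\tau$ and on the clause length $q$.

*Step 1: the weight of a word.* The coordinates decouple. Let $P$ be the $k\times k$ tridiagonal matrix with diagonal $(1+\omega^{-1},2,\dots,2,1)$ and off-diagonal entries $-1$. It is the precision matrix of one coordinate of a mutation path started from $f_0$.

Suppose that this coordinate of $\mu_{w_0},\dots,\mu_{w_{k-1}}$ forms the vector $z$. Up to a constant, it contributes the factor $\exp(-\frac12z^TWz)$ to $a(w)$, where

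$$W=(P^{-1}+\tau^2I)^{-1}=\tau^{-2}I-\tau^{-4}\Gamma,\qquad \Gamma=(P+\tau^{-2}I)^{-1}.$$

Since $\operatorname{tr}P^{-1}=O(k^2)$, the eigenvalues of $W$ lie between $\Omega(k^{-2})$ and $\tau^{-2}$.

The first diagonal entry of $P+\tau^{-2}I$ is $\gamma^{-1}$, and the interior ones are $\gamma+\gamma^{-1}$. Solving the rows $s<t$ gives $\Gamma_{st}=\gamma^{t-s}\Gamma_{tt}$. Also $\Gamma_{tt}\ge1/(\gamma+\gamma^{-1})$. Hence, for a constant $c>0$,

$$W_{st}\le-c\,\gamma^{|t-s|}\qquad(s\ne t). \tag{17}$$

*Step 2: the landscape.* Take a $q$-CNF formula with $\nu$ variables and $p=\nu^{O(1)}$ clauses. Split the variables into $L=\lceil\sqrt\nu\rceil$ groups of size $h=\lceil\nu/L\rceil$, adding dummy variables if needed. Put $k=Lp$.

The formula can be checked in $k$ steps with a state of two bits. At time $t=iL+r$, the checker examines clause $i$ and reads the values of group $r$. The first bit records whether all completed clauses were satisfied. The second records whether the current clause has been satisfied so far. We encode truth values by $\pm1$.

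There is one peak for each triple $(t,y,\sigma)$. Here $0\le t<k$ is its *label*, $y\in\{\pm1\}^h$ is the value read, and $\sigma\in\{\pm1\}^2$ is the incoming state. For $t=0$, only the initial state is allowed. The triple determines an outgoing state $\sigma'$. The peak is *accepting* if $t=k-1$ and the first bit of $\sigma'$ is true.

The search space has the following coordinates:

- blocks $Y_{-L},\dots,Y_{k-1}$ of $h$ coordinates each;
- blocks $X_{-1},\dots,X_{k-1}$ of two coordinates each;
- one clock coordinate.

The mean of the peak $(t,y,\sigma)$ equals $\beta y$ in both $Y_{t-L}$ and $Y_t$. It equals $\beta\sigma$ in $X_{t-1}$ and $\beta\sigma'$ in $X_t$, and it vanishes in the other blocks. Its clock coordinate is $z_t^*$, where $z^*=\alpha W^{-1}\mathbf 1$. Its height is $\exp(\alpha z_t^*)$, multiplied by $F$ if the peak is accepting.

The integers $\alpha$ and $\beta$ are chosen below. We put $n_1=(n+1)^{2k+2}$ and take $F\ge10^{4k}n_1$, with $\log F$ an integer of size $\nu^{O(1)}$.

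*Step 3: the heavy words.* Solving the tridiagonal system for $P^{-1}\mathbf 1$ gives

$$z_t^*-z_{t-1}^*=\alpha(k-t)\ge\alpha,\qquad 0<z_t^*=O(\alpha k^2).$$

Apart from the factors $F$, the heights and the clock coordinate contribute

$$\alpha\mathbf 1^Tz-\tfrac12z^TWz=\text{const}-\tfrac12|z-z^*|_W^2$$

to $\log a(w)$. Call $w$ *on schedule* if $w_t$ has label $t$ for all $t$. Every other word loses $\Omega(\alpha^2/k^2)$ in this expression.

In a word on schedule, each remaining coordinate is nonzero at no more than two times, which are at distance $1$ or $L$. Call the word *consistent* if the two values agree in every such coordinate. Consistent words are exactly the runs of the checker on assignments. They all have the same weight $Z^*$, except for the extra factor $F$ when the assignment satisfies the formula.

By (17), each disagreement lowers $\log a(w)$ by at least $2c\beta^2\gamma^L$. A word off schedule gains at most $O(kd\beta^2)$ over a consistent word in the non-clock coordinates, since $0\preceq W\preceq\tau^{-2}I$. It gains at most $k\log F$ from accepting peaks. We can therefore choose

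$$\beta=\gamma^{-L/2}\nu^{O(1)},\qquad \alpha=\beta\,\nu^{O(1)}$$

so that every word that is not consistent has weight at most $Z^*/F$.

*Step 4: reading the answer.* If the formula is satisfiable, then $Z_k\ge FZ^*$. Otherwise $Z_k\le n_1Z^*$. The number $Z^*$ is easy to compute, and $Z_k=\bar g_0\cdots\bar g_{k-1}$. Thus $k$ calls to an algorithm for (a) decide satisfiability.

For (b), consider the first coordinate of $X_{k-1}$. The component of a consistent word has variance $\omega$ there. Its mean is $(1-\gamma)\beta$ if the run accepts, and $-(1-\gamma)\beta$ otherwise. So $f_k$ gives the positive half-space mass $1-o(1)$ if the formula is satisfiable, and $o(1)$ if it is not.

Finally, $\log_2n=\sqrt\nu+O(\log\nu)$ and $D=\gamma^{-L/2}\nu^{O(1)}$, while $d,k=\nu^{O(1)}$. Hence

$$L^*=\sqrt\nu+O(\log\nu),\qquad n^{L^*}=2^{\nu+o(\nu)},\qquad \mathcal N=2^{O(\sqrt\nu)}.$$

Either algorithm would solve $q$-SAT in time $2^{(1-\delta)\nu+o(\nu)}$ for every $q$, contrary to SETH. □

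### 5.2 Two Covariance Matrices

Theorem 7 shows that a common covariance matrix does not suffice for polynomial-time prediction. A broad initial population does not suffice either.

**Theorem 8.** *Assume SETH, and fix $\tau$ with $\gamma$ rational. No algorithm computes $\bar g_k$ within a factor of $2$ in time $\mathcal N^{O(1)}$, even if the peaks satisfy (2) with only two distinct covariance matrices and $f_0$ satisfies (12) with $R=1$.*

*Proof.* We modify the preceding construction and consider words of length $2k+2$. For now, replace $f_0$ by the constant function $1$. The weights of nonempty words remain finite.

*Step 1: a peak that imitates the narrow start.* Add a peak $*$ with mean $0$, height $1$ and covariance $(\omega-1)I\preceq\tau^2I$. Consider the words $*w*$, where $w$ consists of $2k$ old peaks. Integrating out the first and last positions gives the weight formula of Theorem 7, with $P$ of order $2k$ and diagonal $(1+\omega^{-1},2,\dots,2,1+\omega^{-1})$.

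The eigenvalue bounds for $W$ and the estimate (17) still hold. The vector $\alpha W^{-1}\mathbf 1$ is now $z^*$ followed by its reversal. Thus the words on schedule have labels $0,\dots,k-1,k-1,\dots,0$.

Let $Z^*$ now be the weight obtained when $w$ is a consistent word followed by its reversal, with the factors $F$ left out. By (17), every disagreement within a coordinate lowers the weight. If the formula is satisfiable, some word has weight $F^2Z^*$. If it is not, every word on schedule that contains an accepting peak has an inconsistent half. After enlarging $\beta$ and $\alpha$ by polynomial factors, every word $*w*$ then has weight at most $Z^*$.

*Step 2: forcing the form $*w*$.* Append $d'$ coordinates in which all means vanish. In these coordinates, give $*$ the precision $\tau^{-2}$ and give the old peaks the precision $\tau^{-2}+\eta$.

Let $A\subseteq\{0,\dots,2k+1\}$ be the set of times at which a word uses old peaks. Up to a constant, each new coordinate contributes

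$$-\tfrac12\log\det(I+\eta\Gamma'_{AA})=-\tfrac\eta2\sum_{t\in A}\Gamma'_{tt}+O(k\eta^2)$$

to the log weight. Here $\Gamma'\preceq\tau^2I$ is the covariance matrix of the path when $\eta=0$.

Integrating from both ends gives $1/\Gamma'_{tt}=\tau^{-2}+p_t+p_{2k+1-t}$, where

$$p_0=0,\qquad p_{t+1}=\frac{p_t+\tau^{-2}}{1+p_t+\tau^{-2}}.$$

The sequence $p_t$ increases to $1/\omega$. Therefore $p_t+p_{2k+1-t}$ is at most $1/\omega$ at the two ends. For large $k$, it is at least $1/\omega+p_1/2$ at all other times. So there are a rational constant $\vartheta$ and a constant $c'>0$ such that $\Gamma'_{tt}\ge\vartheta+c'$ at the ends and $\Gamma'_{tt}\le\vartheta-c'$ elsewhere.

Multiply the heights of the old peaks by $\exp(d'\eta\vartheta/2)$, and take $\eta=k^{-2}$. Together, these factors and the new coordinates favor $A=\{1,\dots,2k\}$ over every other set by $\Omega(d'\eta)$ in log weight. The old coordinates and old heights contribute at most $D^2\nu^{O(1)}$ in absolute value. For a suitable $d'=D^2\nu^{O(1)}$, every word not of the form $*w*$ thus has weight at most the correspondingly rescaled $Z^*$.

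*Step 3: a Gaussian start.* For each word, the normalized integrand is a Gaussian law on paths. Under it, $x_0$ has covariance at most $\tau^2I$. Comparison with the zero path shows that its mean has norm $O(\sqrt kD)$.

Take $f_0=f_N(0,vI)$, with $v$ a large multiple of $d+kD^2$, where $d$ is now the full dimension. Then (12) holds with $R=1$. By Jensen's inequality, each weight changes by the common factor $(2\pi v)^{-d/2}$ and a further factor in $[1/2,1]$.

Up to the common factor, $Z_{2k+2}$ is therefore at least $F^2Z^*/2$ for a satisfiable formula, and at most $n_1Z^*$ otherwise. The first $2k+2$ mean fitness values, each known within a factor of $2$, distinguish the two cases. Since still $\mathcal N=2^{O(\sqrt\nu)}$, a polynomial algorithm would contradict SETH. □

### 5.3 Wide Peaks

It remains to justify the dependence on $\tau$ in Theorem 4. We use the following form of the PCP theorem [10]. There are a constant $\delta_0>0$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas with $p\le\nu(\log\nu)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For the image of an unsatisfiable formula, every assignment violates at least $\delta_0p$ clauses.

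**Theorem 9.** *There is an $\epsilon_0>0$ such that computing $\lambda$ within a factor $e^{\epsilon_0}$ is NP-hard when $\tau$ is part of the input. Under ETH, for every $\delta\in(0,1)$, it cannot be done in time $n^{O(\tau^{1-\delta})}$ times a polynomial in the input length.*

*Proof.* Take a formula produced by this map, with $d\le3p$ variables. For a large constant integer $\kappa$, put

$$s=\kappa\lceil\sqrt p\rceil,\qquad \beta=\kappa s,\qquad \tau=\kappa^3p.$$

For each clause, with variable set $A$, and each $y\in\{\pm1\}^A$ that satisfies it, include the peak

$$\exp\Big(-\frac1{2s^2}\sum_{i\in A}(x_i-\beta y_i)^2-\frac{|x|^2}{2\tau^2}\Big).$$

Then $n\le7p$, and (2) holds.

Suppose that the formula is unsatisfiable. At any point $x$, a peak whose $y$ disagrees with the signs of $x$ has value at most $e^{-\kappa^2/2}$. At most $(1-\delta_0)p$ peaks agree with these signs. Since $\|H\|\le1$,

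$$\lambda\le\sup g\le p\,(1-\delta_0+7e^{-\kappa^2/2}).$$

Suppose instead that $\sigma\in\{\pm1\}^d$ satisfies the formula. Put $v=\kappa p$, and let $h$ be the multiple of $f_N(\beta\sigma,2vI)$ with $\|h\|_2=1$. Then

$$(Hh)^2=\big(1+\tfrac1{4v}\big)^{-d/2}f_N\big(\beta\sigma,(v+\tfrac14)I\big).$$

Keep only the $p$ peaks that agree with $\sigma$, and apply Jensen's inequality:

$$\lambda\ge\int g\,(Hh)^2\ge p\exp\Big(-\frac d{8v}-\frac{3(v+\frac14)}{2s^2}-\frac{d(\beta^2+v+\frac14)}{2\tau^2}\Big)\ge p\,\big(1-O(1/\kappa)\big).$$

For large $\kappa$, the two cases differ by a constant factor. This proves NP-hardness. Since $n$ and $\tau$ are both $O(p)$, we have $n^{O(\tau^{1-\delta})}=2^{o(\nu)}$, which proves the second claim. □

## 6. CONCLUSION

For peaks of bounded width, the exponential growth of the Gaussian mixture model can be removed in two cases. The limiting mean fitness is always approximable in polynomial time. So are the population densities, when the peaks share a covariance matrix and a broad initial population covers them. The number of components does not depend on the dimension in either case. Under SETH, and for a dense set of widths, dropping either condition makes the mean fitness of a given generation superpolynomially hard to predict. Under the same assumptions, merging by recent history has the optimal exponent in the general case.

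Several questions remain. The exponents in Theorems 4 and 5 are large, and we have made no attempt to optimize them or to test the algorithms in practice. We have not analyzed the rule of discarding the lightest components. The proof of Theorem 9 uses peaks of different shapes, so it does not settle the dependence on $\tau$ for a common covariance matrix. Finally, our results concern the infinite population model without crossover. Crossover makes the unnormalized transition nonlinear, and we do not know whether Theorem 3 has a counterpart there.
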